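# The Exact Price of Triple Robustness in Conformal Prediction: From Exchangeable to Independent Data

Claude

*Autonomous unpublished manuscript*

## Abstract

To calibrate with corrupted labels, Feldman, Bates and Romano take the union of a naive, a re-weighted and an imputation-based conformal set. We determine the least excess length of any threshold rule that keeps all three guarantees, at distributions where the three methods are correct. The answer depends on the size $N$ of the exchangeable population containing the $n$ calibration points and the test point. For $N=n+1$, the price is of order $n^{-1/2}$, and the union is optimal, constant included. For i.i.d. data the union is polynomially suboptimal: the price is of order $n^{-2/3}$, and we find its constant. In between, the order is $N^{-1/2}+n^{-2/3}$, and the sharp constant undergoes infinitely many phase transitions, all at sizes $N=n^{4p/(4p-1)}$. A new scheme, *polynomial calibration*, attains these limits with finite-sample validity.

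## 1 Introduction

When some calibration labels are missing, conformal prediction needs an assumption about how they went missing. One may ignore the corruption, re-weight the clean samples using privileged information (PI), or impute the missing labels. Feldman, Bates and Romano (2025), henceforth FBR, avoid choosing. Their `TriplyRobust` method reports the union of the three prediction sets, and so it is valid if any one of them is.

This insurance costs something even when it is not needed. Suppose that all three methods are correct, as in the example of Section 4. A single split conformal set exceeds the oracle length by $O(1/n)$. The union uses the largest of three noisy thresholds, and exceeds it by order $n^{-1/2}$. Is this a defect of the union, or the price of the guarantee?

A rough calculation suggests room for improvement. If one method sees a coverage deficit $\Delta$ relative to another, the level must be raised by $\max(0,\Delta)$ on average. Now
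$$\max(0,\Delta)\le(\Delta+\varepsilon)^2/(4\varepsilon),$$
and with i.i.d. data the right side has an unbiased estimator. At $\Delta=0$, this estimator has mean $\varepsilon/4$ and variance of order $(n\varepsilon)^{-2}$. Length is locally convex in the level, so it pays for both, and they balance at $\varepsilon=n^{-2/3}$. We show that this calculation gives the true limit for i.i.d. data, while exchangeability alone permits no gain.

### 1.1 Our contribution

First, we prove lower bounds for all threshold rules, including randomized rules and rules tailored to the distribution at which length is measured. Second, we construct rules that match them:

| Validity is required for | Least excess length | Attained by |
|---|---|---|
| exchangeable data, $N=n+1$ | $\ell'\omega_\infty n^{-1/2}$ | the union |
| $N=n^\gamma$, $\ \frac{4p+4}{4p+3}<\gamma<\frac{4p}{4p-1}$ | $\ell'\omega_pN^{-1/2}$ | polynomials of degree $2p$ |
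| $N=n^\gamma$ with $\gamma>4/3$, or i.i.d. data | $\frac34(\ell'^2\ell''\rho)^{1/3}n^{-2/3}$ | quadratics |

Here $\ell',\ell''$ are derivatives of length with respect to coverage. The constants $\omega_\infty,\omega_p,\rho$ describe a triangle formed by the three methods. Finally, we show that the rates $n^{-1/2}$ and $n^{-2/3}$ persist if coverage is required only when one of the three models is true.

### 1.2 Problem setup

A record consists of features $X$, a label $Y$, PI $Z$ and an indicator $M$. The label is missing when $M=1$. Three objects are fitted on separate data and treated as fixed:

- a score $\mathcal S(x,y)$;
- a bounded weight function, scaled so that $0<w(z)\le1$;
- an imputer, which draws $\bar Y$ from $(X,Z)$ when $M=1$, and otherwise sets $\bar Y=Y$.

Write $S=\mathcal S(X,Y)$, $\bar S=\mathcal S(X,\bar Y)$ and $O=(X,Z,M,\bar Y)$. A *rule* is a possibly randomized threshold $T=T(O_1,\dots,O_n)\in[-\infty,\infty]$. It predicts $\{y:\mathcal S(X_{n+1},y)\le T\}$ and aims at coverage $\tau=1-\alpha\in(0,1)$.

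The naive, re-weighted and imputation methods give a record the weights
$$a_1=1-M,\qquad a_2=(1-M)w(Z),\qquad a_3=1.$$
With $\mu_j=\mathbb Ea_j$, method $j$ replaces the distribution function $F$ of $S$ by $F_j(t)=\mathbb E[a_j1\{\bar S\le t\}]/\mu_j$.

For $n<N<\infty$, call a rule **$N$-robust** if
$$\mathbb E\big[a_j(O_{n+1})\,(1\{\bar S_{n+1}\le T\}-\tau)\big]\ge0,\qquad j=1,2,3,\tag{1}$$
whenever $O_1,\dots,O_N$ are exchangeable. This covers simple random sampling from any population of size $N$. Call the rule **$\infty$-robust** if (1) holds for all i.i.d. data. The law of $O$ is unrestricted, so the imputer is treated as a black box.

For i.i.d. data, (1) says that $\mathbb EF_j(T)\ge\tau$. The true label is therefore covered whenever $F\ge F_j$ for some $j$.

We measure length under i.i.d. sampling from a fixed **agreement law** $P$. This means that $F_1=F_2=F_3=F$ is continuous, $0<P(M=1)<1$, and $w(Z)$ is not almost surely constant given $M=0$.

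Since valid rules sometimes output $T=\infty$, we cap lengths at a fixed constant. We assume that the mean capped length at threshold $t$ is $\ell(F(t))$, for a bounded function $\ell$. We also assume that $\ell$ has derivatives $\ell',\ell''>0$ at $\tau$, and that for some $c_0>0$,
$$\ell(\tau+u)\ge\ell(\tau)+\ell'u+c_0u^2,\qquad-\tau\le u\le\alpha.\tag{2}$$
This holds, for instance, for absolute Gaussian residuals and a large enough cap. The excess length and its optimum are
$$\mathcal E(T)=\mathbb E_P\,\ell(F(T))-\ell(\tau),\qquad \mathcal E^*(n,N)=\inf\{\mathcal E(T):T\text{ is }N\text{-robust}\}.$$

## 2 Background and related work

### 2.1 Triply robust conformal prediction

Define
$$T_j=\inf\Big\{t:\sum_{i\le n}a_j(O_i)1\{\bar S_i\le t\}\ge\tau\Big(1+\sum_{i\le n}a_j(O_i)\Big)\Big\},\qquad T^\cup=\max_jT_j.$$
Then $T_1$ is split conformal prediction (Vovk et al., 2005) on the clean samples, and $T_3$ is FBR's uncertain imputation.

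The threshold $T_2$ is weighted conformal prediction (Tibshirani et al., 2019), with the unseen test weight replaced by its upper bound. FBR instead use the method of Feldman and Romano (2024), which bounds that weight by a quantile and raises the level by $\beta$. Bounded weights make this slack unnecessary. By "the union" we mean $T^\cup$.

### 2.2 Optimality of conformal sets

Yang and Jin (2026) study unions of conformal sets that are valid for several distributions. They prove that, with suitable scores, the union converges to a population-optimal set. This is the closest optimality result we know, and it does not address the best rate of convergence. Yang, Kuchibhotla and Tchetgen Tchetgen (2024) obtain double robustness without a union, but with an asymptotic coverage guarantee.

For a single coverage constraint, conformal predictors are optimal under exchangeability (see Tibshirani, Barber and Ramdas, 2026). Vovk (2025) bounds the gain from assuming i.i.d. data, in terms of e-values and p-values. Diaconis and Freedman (1980) show that $n$ draws from an exchangeable population are close in total variation to an i.i.d. mixture when $N\gg n^2$. In our problem, every exponent above $4/3$ already gives the full benefit of independence.

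### 2.3 Estimating a maximum

A maximum of means has no unbiased estimator (Blumenthal and Cohen, 1968; Hirano and Porter, 2012), and reducing its bias inflates the variance (Doss and Sethuraman, 1989). We borrow the idea of estimating a polynomial approximation without bias from Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Here the polynomial must be a majorant, and its estimate moves the threshold at which the means are needed.

Our lower bounds use Stein's identity and the orthogonal expansion behind the bounds of Bhattacharyya (1946). Appendix A.5 uses the sample-and-resample device of distribution-free hardness proofs (Barber, 2020).

## 3 Methods

Fix $q$ with $F(q)=\tau$, and let $\xi_j=(a_j/\mu_j)(1\{\bar S\le q\}-\tau)$. Let $D=\{s_1,s_2,s_3\}$ be the vertices of a planar triangle with
$$|s_i-s_j|^2=\mathbb E_P(\xi_i-\xi_j)^2.$$
Put $H(y)=\max_{s\in D}(-s\cdot y)$, and let $G$ be a standard Gaussian vector. Define
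$$\omega_\infty=\mathbb EH(G),\qquad\omega_p=\inf\{\mathbb EQ(G):Q\text{ a polynomial},\ \deg Q\le2p,\ Q\ge H\}.$$
By Cauchy's formula, $\omega_\infty$ is the perimeter of the triangle divided by $\sqrt{8\pi}$. Finally, let $\rho$ be the least sum of the fourth powers of the semi-axes of an ellipse enclosing $D$.

### 3.1 Case 1: when the data are only exchangeable

**Theorem 1 (Optimality of the union).** *The union is $(n+1)$-robust. At every agreement law,*
$$\lim_{n\to\infty}\sqrt n\,\mathcal E^*(n,n+1)=\lim_{n\to\infty}\sqrt n\,\mathcal E(T^\cup)=\ell'\omega_\infty.$$

The proof is in Appendix A.3. Informally, the $n+1$ points themselves form a population for which the rule must be valid. In that population, the three methods really do disagree by order $n^{-1/2}$.

### 3.2 Case 2: when the data come from a larger population

Let $N=\lceil n^\gamma\rceil$ with $1<\gamma\le\infty$, where $\gamma=\infty$ means $N=\infty$. Put
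$$\gamma_p=\frac{4p}{4p-1},\qquad\text{so that}\quad\gamma_1=\tfrac43,\quad\gamma_2=\tfrac87,\quad\gamma_3=\tfrac{12}{11},\ \dots$$

#### 3.2.1 Polynomial calibration

Fix an integer $p\ge1$ such that $p=1$ or $\gamma<\gamma_p$. Fix a polynomial $Q$ on $\mathbb R^2$ of degree at most $2p$ with $Q(x)\ge\max(0,-x_1,-x_2)$. One choice is $Q(x)=1+|x|^2/4$. Set
$$\varepsilon=\max(N^{-1/2},n^{-2/3}),\quad\lambda=\log n,\quad m=\lfloor n/\lambda\rfloor,\quad h=n^{-1/5},\quad\eta=e^{\sqrt\lambda}n^{-1/2}.$$
Let $\tau_k=k/(m+1)$ and $k_0=\lceil\tau(m+1)\rceil$. The grid of ranks $\mathcal K$ consists of $k_0$ and those integers $k_0\pm\lfloor(1+1/\lambda)^i\rfloor$, $i\ge0$, that lie within $hm$ of $k_0$. It has $O(\lambda^2)$ elements.

For an array $x=(x_k)_{k\in\mathcal K}$ of vectors $x_k=(x_{1k},x_{2k})$, write $\|x\|=\max_k|x_k|$ and
$$\Psi(x)=Q(x_{k_0})+\frac{4+|x_{k_0}|^{2p}}{\lambda}+\lambda^{2p}\sum_{k\in\mathcal K}|x_k-x_{k_0}|^{2p},\qquad\Phi(z)=\varepsilon\Psi(z/\varepsilon).$$
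The first term pays for disagreement at the nominal rank. The second absorbs estimation errors. The third pays for disagreement that appears only after the rank has moved.

The procedure has five steps.

1. **Resample.** Make $n$ draws. When $i$ calibration records have been used, repeat a uniformly chosen one of them with probability $i/N$. Otherwise take the next unused record. Give the draws independent uniform tie-breakers, and split them into folds $\mathcal I_1,\mathcal I_2,\mathcal I_3$ of sizes $m,n-2m,m$.

2. **Locate.** Let $t_k$ be the $k$-th smallest score $\bar S$ in $\mathcal I_1$. Let $\hat\mu_j$ be the larger of $1/(4\lambda)$ and the mean of $a_j$ on $\mathcal I_1$. For $j=1,2$ and $k\in\mathcal K$, define
$$\psi_{jk}(O)=(a_j/\hat\mu_j-1)(1\{\bar S\le t_k\}-\tau_k).$$

3. **Estimate.** On $\mathcal I_2$, compute the sample mean $\bar\psi$ and the U-statistic $V$ for $\Phi(z)$, where $z$ is the mean of $\psi$ on a fresh draw. That is, replace each monomial of $\Phi$ by the corresponding product of coordinates of $\psi$, averaged over tuples of distinct draws.

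4. **Calibrate.** If $\|\bar\psi\|\le\eta$, round $(m+1)(\tau+V)$ at random to one of its two neighbors in $\mathcal K$, preserving its mean. Call the result $R$, and let $T$ be the $R$-th smallest score in $\mathcal I_3$. If $\|\bar\psi\|>\eta$, raise an *alarm*, and let $T$ be the union threshold on $\mathcal I_3$ at level $\tau+\varepsilon$.

5. **Safeguard.** If $\min_j\hat\mu_j<1/\lambda$, replace $T$ by $\infty$.

For $n$ below a constant $n_0$, we output $T^\cup$ instead.

**Theorem 2 (Validity).** *There is an $n_0$, depending only on $\alpha,\gamma,p,Q$, for which polynomial calibration is well defined and $N$-robust for every $n$.*

The proof is in Appendix A.4. The guarantee has no remainder term and needs no smoothness or overlap assumption.

#### 3.2.2 How much length can be saved?

**Theorem 3 (The exact price).** *Fix an agreement law. For every $\gamma\in(1,\infty]$,*
$$\mathcal E^*(n,N)\asymp N^{-1/2}+n^{-2/3},$$
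*and polynomial calibration with $p=1$ and $Q(x)=1+|x|^2/4$ attains this order. Moreover:*

1. *If $\gamma_{p+1}<\gamma<\gamma_p$, then $\sqrt N\,\mathcal E^*(n,N)\to\ell'\omega_p$.*
2. *If $\gamma>4/3$, including the i.i.d. case, then $n^{2/3}\mathcal E^*(n,N)\to\frac34(\ell'^2\ell''\rho)^{1/3}$.*

*In both cases, polynomial calibration with a suitable $Q$ comes arbitrarily close to the constant. Finally, $\omega_p>\omega_\infty$ for every $p$ and $\omega_p\downarrow\omega_\infty$, so the constant in part 1 jumps at infinitely many of the $\gamma_p$.*

The proof is in Appendix A.4. The exponents have a simple explanation. Within the population, the methods disagree by order $N^{-1/2}$, which the sample cannot resolve. Estimating a polynomial of degree $2p$ at that scale costs variance $N^{-1}(N/n)^{2p}$. This is negligible compared with $N^{-1/2}$ exactly when $\gamma<\gamma_p$.

### 3.3 Triple robustness under the original hypotheses

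Guarantee (1) is the one the union provides, but FBR's Theorem 5 asks for less. It requires $\mathbb P(S_{n+1}\le T)\ge\tau$ only when one of the models is true. We formalize its three hypotheses as follows.

- **(C1)** The records are exchangeable, and $(X,Y)\perp M\mid Z$. Given $M_1,\dots,M_n$, the clean calibration scores and the test score are exchangeable.
- **(C2)** The triples $(X_i,Y_i,Z_i)$ are exchangeable. Given them, labels are observed independently with probabilities $\pi(Z_i)$, where $w\propto1/\pi$.
- **(C3)** The records are i.i.d., and $F\ge F_3$.

Condition (C3) is the comparison that FBR derive from their assumptions on the imputer (their Lemma 4), here imposed at every threshold.

**Theorem 4.** *Let $P$ be an agreement law satisfying (C2), with $Z$ atomless. Suppose that the range of $\mathcal S(x,\cdot)$ does not depend on $x$, and that*
$$\sigma:=\mathbb E\big[\,|1-\pi(Z)/\mu_1|\,\phi(1-\phi)\big]>0,\qquad\text{where }\phi=P(S\le q\mid X,Z).$$
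*Among rules that cover under each of (C1)–(C3), the least excess length at $P$ is $\Theta(n^{-1/2})$. If coverage is required only for the i.i.d. laws in these classes, it is $\Theta(n^{-2/3})$. The lower bounds use only (C1) and (C2).*

The proof is in Appendix A.5.

## 4 Example

Let $X$, $Z\sim\mathrm{Unif}[-1,1]$ and $E\sim\mathcal N(0,1)$ be independent. Let $Y=f(X)+Z+E$, and observe the label with probability $\pi(Z)=0.8+0.1Z$. Use the score $|y-f(x)|$ and the weights $w=0.7/\pi$. Impute $f(X)+Z+E'$, with fresh noise $E'\sim\mathcal N(0,1)$.

The PI predicts both the label and its corruption. The weights and the imputer are exact, so $F_2=F_3=F$. Also, $P(S\le t\mid Z=z)$ is even in $z$ while $\pi(z)-0.8$ is odd, so $F_1=F$.

The density of $|Z+E|$ is smooth and has a negative derivative on $(0,\infty)$. Hence $\ell=\min(2F^{-1},\text{cap})$ satisfies (2) for a large cap. Finally, $\sigma>0$, so all four theorems apply. In this example, the union's excess length is larger than the i.i.d. optimum by a factor of order $n^{1/6}$.

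## 5 Discussion and impact statement

Under exchangeability, the union's excess length cannot be improved to leading order. A larger population allows an improvement, which grows until $N=n^{4/3}$ and then stops.

These results have several limitations. They concern thresholds of a fixed score. The sharp constants are for guarantee (1), and the best $Q$ depends on $P$. Under (C1)–(C3), and at the critical exponents, we determine only the order. The lower bounds in Theorem 4 use the fact that (C1), like its counterpart in FBR, imposes no overlap.

Our optimality is also pointwise at agreement laws. We do not claim that polynomial calibration beats the union at nearby laws. For i.i.d. data, its training-conditional coverage fluctuates at scale $n^{-1/3}$, compared with $n^{-1/2}$ for the union. We have not optimized $n_0$ or run experiments, and we offer the construction to identify the limit rather than for deployment.

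## A Theoretical results

### A.1 Notations and constants

We write $U=F(T)-\tau$, and $\tilde O$ hides powers of $\log n$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-c})$ for every $c$. The variables $V$ and $\Phi(z)$ are bounded by a power of $n$, so such failures are negligible in their moments.

We define $H,\omega_\infty,\omega_p,\rho$ as in Section 3 for any finite $D\subset\mathbb R^r$ with at least two points. The constants are invariant under isometries of $D$, since a translation only adds a linear function to $H$. Let $\kappa=\frac34(\ell'^2\ell''\rho)^{1/3}$.

**Lemma 1.** *(a) $\kappa$ is the infimum of $\ell'c+\ell''\|A\|_F^2$ over quadratics $c+v\cdot y+y^\top Ay\ge H(y)$ with $A$ symmetric. (b) $\omega_p>\omega_\infty$ and $\omega_p\downarrow\omega_\infty$.*

*Proof.* (a) Restrict to lines through the origin and take discriminants. The quadratic majorizes $H$ exactly when $c\ge0$, $A\succeq0$ and
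$$((s+v)\cdot y)^2\le4c\,y^\top Ay\qquad\text{for all }y\text{ and all }s\in D.$$
This says that $D$ lies in the ellipsoid $\{-v+(4cA)^{1/2}u:|u|\le1\}$. The fourth powers of its semi-axes sum to $16c^2\|A\|_F^2$. The infimum is therefore
$$\inf_{c>0}\Big\{\ell'c+\frac{\ell''\rho}{16c^2}\Big\}=\kappa.$$

(b) Polynomials of degree at most $2p$ form a closed subspace of Gaussian $L^1$ that does not contain $H$. Hence $\omega_p>\omega_\infty$.

Isii's (1962) duality theorem states that, at an interior point of the set of feasible moment vectors, the least mean of a polynomial majorant of $H$ equals the supremum of $\mathbb EH(G')$ over random vectors $G'$ with those moments. The Gaussian moments up to order $2p$ are interior, because no nonzero nonnegative polynomial has Gaussian mean zero.

Choose near-maximizers $G'_p$. They converge in law to $G$ by the method of moments, and their second moments are bounded. Thus $\omega_p\to\mathbb EH(G)$. Monotonicity is immediate. ∎

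### A.2 Lower bounds

We state the lower bounds in a form that serves Theorems 1, 3 and 4 together. Let $W_i$ be i.i.d. extensions of the observations $O_i\sim P$. Let $B=B(W)\in\mathbb R^r$ be bounded, with mean zero and identity covariance. Let $\xi_j(t,W)$ be finitely many uniformly bounded functions, nondecreasing in $t$, with $\mathbb E\xi_j(t,W)=F(t)-\tau$.

Put $s_j(t)=\mathbb E[B\xi_j(t,W)]$, $s_j=s_j(q)$ and $D=\{s_j\}$. Monotonicity gives
$$|s_j(T)-s_j|\le C|U|.\tag3$$
We consider rules that satisfy, for every $j$,
$$\mathbb E[\Lambda\,\xi_j(T,W_{n+1})]\ge0.\tag4$$
For finite $N$, this is required for all bounded symmetric functions $\Lambda=\Lambda(B_1,\dots,B_N)\ge0$. For $N=\infty$, it is required for $\Lambda=\prod_{i\le n+1}(1+y\cdot B_i)$ whenever the factors are almost surely nonnegative. The first requirement implies the second, by taking a product over $i\le N$.

**Proposition 1.** *For any such rules, as $n\to\infty$:*

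*(a) If $N$ is finite, then $\liminf\sqrt N\,\mathcal E(T)\ge\ell'\omega_\infty$.*

*(b) If also $N^{1/4}(n/N)^{p+1}\to0$ for some $p\ge1$, then $\liminf\sqrt N\,\mathcal E(T)\ge\ell'\omega_p$.*

*(c) For all $N\le\infty$, $\liminf n^{2/3}\mathcal E(T)\ge\kappa$.*

*Proof.* Taking $\Lambda=1$ and using (2) gives
$$\mathbb EU\ge0,\qquad\mathcal E(T)\ge\ell'\,\mathbb EU+c_0\,\mathbb EU^2.\tag5$$
In each part, pass to a subsequence attaining the liminf, which we may assume is finite.

*(a)* By (5), $\|U\|_2=O(N^{-1/4})$. Let $g\ge0$ be bounded and smooth, with bounded derivatives of every order. Put
$$\Sigma=N^{-1/2}\sum_{i\le N,\ i\ne n+1}B_i,\qquad\Lambda=g(\Sigma+N^{-1/2}B_{n+1}).$$
Expand $\Lambda$ to first order and integrate out $W_{n+1}$. Then (4) becomes
$$0\le\mathbb E[g(\Sigma)U]+N^{-1/2}\,\mathbb E[\nabla g(\Sigma)\cdot s_j(T)]+O(1/N).$$
By (3), the central limit theorem and Stein's identity $\mathbb E\nabla g(G)=\mathbb E[g(G)G]$,
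$$\sqrt N\,\mathbb E[g(\Sigma)U]\ge\mathbb E[g(G)(-s_j\cdot G)]-o(1).\tag6$$
Apply this with $g_j(y)=e^{-Ls_j\cdot y}/\sum_ie^{-Ls_i\cdot y}$ and sum over $j$. The left sides add to $\sqrt N\,\mathbb EU$. As $L\to\infty$, the sum of the Gaussian expectations tends to $\omega_\infty$. Now use (5).

*(b)* Write $\Sigma=\sqrt{n/N}\,\Sigma_1+\Sigma_2$, where $\Sigma_1=n^{-1/2}\sum_{i\le n}B_i$. Each moment of $\Sigma_1$ is bounded. The vector $\Sigma_2$ is independent of $(U,\Sigma_1)$ and converges in law to $G$.

For multi-indices $|\beta|\le2p+1$, set
$$c_\beta=\sqrt N\,(n/N)^{|\beta|/2}\,\mathbb E[U\Sigma_1^\beta]/\beta!.$$
The coefficient with $\beta=0$ is $\sqrt N\,\mathbb EU$, which is bounded by (5). Taylor expansion around $\Sigma_2$ gives
$$\sqrt N\,\mathbb E[g(\Sigma)U]=\sum_\beta c_\beta\,\mathbb E\partial^\beta g(\Sigma_2)+O\big(\sqrt N\,\|U\|_2\,(n/N)^{p+1}\big).$$
The remainder is $o(1)$ by assumption. Also, $\mathbb E\partial^\beta g(\Sigma_2)\to\mathbb E[g(G)\mathrm{He}_\beta(G)]$, where $\mathrm{He}_\beta$ are the Hermite polynomials.

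The vector $(c_\beta)$ is bounded. Otherwise, divide (6) by its norm and pass to a subsequence along which the norm diverges and the normalized vector converges. The limit defines a nonzero polynomial $\bar Q$ with $\mathbb E\bar Q(G)=0$ and $\mathbb E[g(G)\bar Q(G)]\ge0$ for all $g$. The latter forces $\bar Q\ge0$, a contradiction.

So, along a subsequence, $\sum_\beta c_\beta\mathrm{He}_\beta$ converges to a polynomial $Q$. By (6), $Q\ge H$. A nonzero homogeneous part of odd degree $2p+1\ge3$ would violate this inequality along some ray, so $\deg Q\le2p$. Hence $\sqrt N\,\mathbb EU\to\mathbb EQ(G)\ge\omega_p$.

*(c)* In this part let $\varepsilon=n^{-2/3}$, so that $\|U\|_2=O(\sqrt\varepsilon)$. Fix $y$, and put $\Lambda_y=\prod_{i\le n}(1+\varepsilon y\cdot B_i)$. Its homogeneous parts in $y$ are orthogonal, and the part of degree $k$ has squared norm $\binom nk|\varepsilon y|^{2k}$. Thus $\|\Lambda_y\|_2=O(1)$, and the parts of degree at least three have total norm $O(n^{-1/2})$.

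By (4), $\mathbb E[\Lambda_y(U+\varepsilon y\cdot s_j(T))]\ge0$. Divide by $\varepsilon$ and use (3). The parts of degree at least three contribute $O(n^{-1/6})$, so
$$c_n+v_n\cdot y+y^\top A_ny\ge H(y)-o(1),\tag7$$
where
$$c_n=\frac{\mathbb EU}{\varepsilon},\qquad v_n=\mathbb E\Big[U\sum_{i\le n}B_i\Big],\qquad A_n=\varepsilon\,\mathbb E[U\Xi],\qquad\Xi=\frac12\sum_{i\ne k\le n}B_iB_k^\top.$$
For symmetric $A$, we have $\mathbb E\langle A,\Xi\rangle^2=\binom n2\|A\|_F^2$. Since $\varepsilon^3n^2=1$, Cauchy–Schwarz gives, for any square-integrable $U'$,
$$\mathbb EU'^2\ge2\varepsilon\,\big\|\varepsilon\,\mathbb E[U'\Xi]\big\|_F^2.\tag8$$
So $c_n$ and $A_n$ are bounded. Applying (7) to the signed coordinate vectors shows that $v_n$ is bounded too. Pass to a limit $(c,v,A)$. By (7), it defines a quadratic majorant of $H$.

Fix $\delta>0$ and let $U'=U1\{|U|\le\delta\}$. Since $\|\Xi\|_4=O(n)$, Hölder's inequality gives
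$$\big\|\varepsilon\,\mathbb E[(U-U')\Xi]\big\|_F\le O(\varepsilon^{3/2}n)\,\mathbb P(|U|>\delta)^{1/4}\to0.$$
By (8), $\mathbb EU'^2\ge2\varepsilon(\|A\|_F^2-o(1))$. By (2) and Taylor's theorem,
$$\mathcal E(T)\ge\ell'\,\mathbb EU+(\ell''/2-o_\delta(1))\,\mathbb EU'^2.$$
Let $n\to\infty$ and then $\delta\to0$. The liminf is at least $\ell'c+\ell''\|A\|_F^2\ge\kappa$. ∎

**Application to $N$-robust rules.** Let $\zeta=(\xi_1-\xi_3,\ \xi_2-\xi_3)$. It has mean zero, and we denote its covariance by $\Gamma$.

The matrix $\Gamma$ is invertible. Indeed, suppose that $u_1\zeta_1+u_2\zeta_2=0$ almost surely. The event $M=1$ forces $u_1+u_2=0$. The event $M=0$ then forces $u_1=0$, because $w$ is not constant there.

Take
$$W=O,\qquad B=\Gamma^{-1/2}\zeta,\qquad\xi_j(t,O)=(a_j/\mu_j)(1\{\bar S\le t\}-\tau).$$
Tilting by a normalized $\Lambda$ gives an exchangeable law, which is i.i.d. for the product tilts. So (1) implies (4). Moreover,
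$$(s_j-s_3)\cdot y=(\Gamma^{1/2}y)_j,\qquad j=1,2.\tag9$$
Hence $D$ is the triangle of Section 3, and Proposition 1 applies to $\mathcal E^*(n,N)$.

### A.3 The union

*Proof of Theorem 1.* Let $t^*\in[-\infty,\infty)$ be the least $t$ with
$$\sum_{i\le n+1}a_j(O_i)(1\{\bar S_i\le t\}-\tau)\ge0.$$
It is symmetric in the records, and $T_j\ge t^*$ because $a_j\le1$. Exchangeability gives the $j$-th inequality in (1) for $t^*$, and hence for $T^\cup$.

Under $P$, for $-\tau\le u<\alpha$, the union has $U\le u$ exactly when
$$\sum_{i\le n}a_j(O_i)\big(1\{F(\bar S_i)\le\tau+u\}-\tau\big)\ge\tau\qquad\text{for all }j.$$
The summands are bounded and have mean $\mu_ju$. Taking $u=x/\sqrt n$, the central limit theorem shows that $\sqrt nU$ converges in law to $\max_j(-G_j)$. Here $(G_j)$ is centered Gaussian with the covariance of $(\xi_j)$.

Hoeffding's inequality gives $\sqrt nU$ uniformly sub-Gaussian tails. Therefore $\mathbb EU^2=O(1/n)$ and, by (9),
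$$\sqrt n\,\mathbb EU\to\mathbb E\max_j(G_3-G_j)=\omega_\infty.$$
Since $\mathcal E(T^\cup)=\ell'\,\mathbb EU+O(\mathbb EU^2)$, this matches Proposition 1(a). ∎

### A.4 Polynomial calibration

Put $\nu=1/(\varepsilon\sqrt n)\ge1$ and $\chi=e^{\sqrt\lambda}$, so that $\eta=\varepsilon\chi\nu$. Note that $\chi=n^{o(1)}$ grows faster than every power of $\lambda$. Our choice of $p$ ensures that, for large $n$,
$$\varepsilon\nu^{2p}\le\sqrt\varepsilon.\tag{10}$$
If $\gamma<\gamma_p$, this holds with an extra factor $n^{-c}$ on the right, for some $c>0$.

We begin with two deterministic lemmas.

**Lemma 2.** *For $\lambda\ge2$ and every array $z$,*
$$\Phi(z)\ge\max\big(0,\max_{j,k}(-z_{jk})\big)+\frac{\varepsilon+\|z\|}{\lambda},\qquad\Phi(z)\ge\frac\varepsilon\lambda\Big(\frac{\|z\|}{2\varepsilon}\Big)^{2p}.$$

*Proof.* Let $x=z/\varepsilon$ and $\Delta=\max_k|x_k-x_{k_0}|$, so that $\|x\|\le|x_{k_0}|+\Delta$. Apply $u\le1+u^{2p}$ to $|x_{k_0}|$ and to $\lambda\Delta$. This gives
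$$\Psi(x)\ge Q(x_{k_0})+2\Delta+(1+|x_{k_0}|)/\lambda.$$
The first claim follows because $Q(x_{k_0})+\Delta\ge\max(0,-x_{jk})$ for all $j,k$. The second follows from $\Psi(x)\ge(|x_{k_0}|^{2p}+\Delta^{2p})/\lambda$. ∎

**Lemma 3.** *For large $n$, if $\|\bar\psi\|\le\eta$, then $|V|\le n^{o(1)}\varepsilon\nu^{2p}\le h/4$. If also $\|\bar\psi\|\ge\eta/4$, then $V\ge3\eta$.*

*Proof.* Let $n'=n-2m$, and consider a monomial of degree $l\ge2$. Inclusion–exclusion writes its sum over distinct draws as a combination of products of unrestricted sums. There is one product for each partition of the $l$ factors.

Divide by $n'^l$. A singleton block then contributes a coordinate of $\bar\psi$. Since $|\psi_{jk}|\le4\lambda$, a block of size $b\ge2$ contributes at most $(4\lambda)^bn'^{1-b}\le(4\lambda/\sqrt{n'})^b$ in absolute value. The number of distinct tuples is $n'^l(1+O(1/n))$. So the U-statistic differs from the monomial at $\bar\psi$ by
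$$\tilde O\big(n^{-1}(\|\bar\psi\|+n^{-1/2})^{l-2}\big).$$
The absolute coefficients of $\Psi$ sum to $\tilde O(1)$. When $\|\bar\psi\|\le\eta$, it follows that
$$|V-\Phi(\bar\psi)|=\tilde O\big(\chi^{-2}\varepsilon(\chi\nu)^{2p}\big),\qquad\Phi(\bar\psi)=\tilde O\big(\varepsilon(\chi\nu)^{2p}\big).$$
The first claim follows from (10) and $\sqrt\varepsilon\le n^{-1/4}$.

If $\|\bar\psi\|\ge\eta/4$, Lemma 2 gives $\Phi(\bar\psi)\ge\varepsilon(\chi\nu/8)^{2p}/\lambda$. This is of larger order than both the error above and $\eta$. ∎

The grid extends at least $hm/2$ on each side of $k_0$. By Lemma 3, the rounding in step 4 is therefore well defined.

**Proposition 2.** *Run steps 2–5 on i.i.d. draws from any law. The following hold uniformly over that law.*

*(a) If $\min_j\mu_j<1/(2\lambda)$, then $T=\infty$ w.o.p.*

*(b) Otherwise, for large $n$, $\mathbb EF_j(T)\ge\tau+\varepsilon/(2\lambda)$ for every $j$.*

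*Proof.* Part (a) follows from Hoeffding's inequality.

For (b), ignore step 5, which only increases $T$. Break ties for the test score too, which only decreases coverage. The procedure uses scores only through their order, so we may take the tie-broken score to be uniform on $[0,1]$. Then $d_j(t)=F_j(t)-t$ is $O(\lambda)$-Lipschitz, and $d_3=0$.

Define the deterministic quantities
$$\delta_{jk}=\mathbb Ed_j(t_k),\qquad\bar\delta=\max\big(0,\max_{j,k}(-\delta_{jk})\big).$$
The folds $\mathcal I_1$ and $\mathcal I_3$ have the same law. So the $k$-th smallest score in $\mathcal I_3$ has mean $F_j$-coverage $\tau_k+\delta_{jk}$. By unbiased rounding and the validity of the union,
$$\mathbb E[F_j(T)\mid\mathcal I_1,\mathcal I_2]\ge\begin{cases}\tau+V-\bar\delta&\text{without an alarm},\\ \tau+\varepsilon&\text{with an alarm}.\end{cases}\tag{11}$$

Let $\theta_j=\mu_j/\hat\mu_j$. Direct calculation gives
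$$z_{jk}=\theta_jd_j(t_k)+(\theta_j-1)(t_k-\tau_k).$$
By Hoeffding's inequality, $\theta_j-1$, $t_k-\tau_k$ and $\|\bar\psi-z\|$ are all $\tilde O(n^{-1/2})$ w.o.p. On that event, using the Lipschitz property for the second bound,
$$|d_j(t_k)-z_{jk}|\le\tilde O(n^{-1/2})\|z\|+\tilde O(1/n),\qquad\|\bar\psi-\delta\|\le\eta/4.\tag{12}$$
The slack in Lemma 2 absorbs the first error, since $\varepsilon\ge n^{-2/3}$. Thus, w.o.p.,
$$\Phi(z)\ge\max\big(0,\max_{j,k}(-d_j(t_k))\big)+\frac{3\varepsilon}{4\lambda}.$$
Taking expectations gives $\mathbb EV=\mathbb E\Phi(z)\ge\bar\delta+2\varepsilon/(3\lambda)$. We finish with two cases.

- Suppose $\|\delta\|\le\eta/2$. By (12), there is no alarm w.o.p. Averaging (11) proves the claim.
- Suppose $\|\delta\|>\eta/2$. When (12) holds and there is no alarm, we have $\|\bar\psi\|\ge\eta/4$ and $\bar\delta\le2\eta$. Lemma 3 then gives $V-\bar\delta\ge\eta\ge\varepsilon$. So the right side of (11) is at least $\tau+\varepsilon$ w.o.p., which proves the claim. ∎

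*Proof of Theorem 2.* For $N=\infty$, apply Proposition 2.

For finite $N$, condition on the multiset of the $N$ records, and let $P_N$ be its empirical law. The calibration records are a sample without replacement, which step 1 turns into an i.i.d. sample from $P_N$. We apply Proposition 2 to $P_N$, so here $\mu_j=P_Na_j$.

In case (a), the left side of (1) is at least
$$\alpha\mu_j-\frac N{N-n}\,\mu_j\,\mathbb P(T<\infty)\ge0.$$

In case (b), let $f_t=a_j(1\{\bar S\le t\}-\tau)$, and let $P_n$ be the empirical law of the original calibration records. The test record is uniform on the remaining $N-n$ records. So the left side of (1) equals
$$\mathbb E[P_Nf_T]+\frac n{N-n}\,\mathbb E[(P_N-P_n)f_T].$$
The first term is at least $\varepsilon/(4\lambda^2)$.

Hoeffding's (1963) inequality also holds without replacement. A union bound over $N+1$ thresholds therefore gives $\mathbb E\sup_t|(P_N-P_n)f_t|=O(\sqrt{\lambda/n})$. So the second term is $O(\varepsilon\sqrt{\lambda n/N})=o(\varepsilon/\lambda^2)$. All bounds are uniform over populations. ∎

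We now compute the length.

**Proposition 3.** *At an agreement law, polynomial calibration satisfies*
$$\frac{\mathcal E(T)}\varepsilon\to\begin{cases}\ell'\,\mathbb EQ(\Gamma^{1/2}G),&\gamma<\gamma_p,\\ \ell'\,\mathbb EQ(\Gamma^{1/2}G)+\ell''\operatorname{tr}(A\Gamma A\Gamma),&p=1,\ \gamma=4/3,\\ \ell'Q(0)+\ell''\operatorname{tr}(A\Gamma A\Gamma),&p=1,\ \gamma>4/3,\end{cases}$$
*where $x^\top Ax$, with $A$ symmetric, is the quadratic part of $Q$.*

*Proof.* Extend the calibration data to $N$ i.i.d. records from $P$. Given their empirical law $P_N$, the draws are i.i.d. from $P_N$. If $N=\infty$, put $P_N=P$. Scores in the population are almost surely distinct, so tie-breaking changes probabilities by at most $1/N$.

*Step 1: the array $z$.* By Hoeffding's inequality, w.o.p.,
$$\hat\mu_j=\mu_j+\tilde O(n^{-1/2}),\qquad F(t_k)=\tau_k+\tilde O(n^{-1/2}).$$
The second estimate also holds for the order statistics of $\mathcal I_3$. Bernstein's inequality on a grid of $F$-spacing $1/N$, with monotonicity between grid points, gives w.o.p.
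$$\sup_{|F(t)-\tau|\le2h}\big|(P_N-P)\,a_j(1\{\bar S\le t\}-1\{\bar S\le q\})\big|=\tilde O(\sqrt{h/N}).\tag{13}$$

Since $F_j=F$, we have $P\psi_{jk}=(\mu_j/\hat\mu_j-1)(F(t_k)-\tau_k)=\tilde O(1/n)$. The difference $\psi_{jk}-\zeta_j$ is a combination of the increments in (13), with bounded coefficients, and of finitely many fixed bounded functions, with coefficients $O(h)$. Therefore, w.o.p. and for all $k$,
$$z_k=P_N\zeta+\tilde O(\sqrt{h/N}+1/n)=P_N\zeta+\tilde O(\varepsilon n^{-1/10}).\tag{14}$$
In particular, $\|z\|=\tilde O(\varepsilon)$. Neither the alarm nor the safeguard is triggered, w.o.p.

*Step 2: the moments of $V$.* By (14), the last two terms of $\Psi(z/\varepsilon)$ have vanishing means. Hence
$$\mathbb EV/\varepsilon=\mathbb EQ(P_N\zeta/\varepsilon)+o(1).$$
The vector $P_N\zeta/\varepsilon$ converges, with all its moments, to $\Gamma^{1/2}G$ if $\gamma\le4/3$ and to $0$ otherwise.

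If $\gamma<\gamma_p$, Lemma 3 and the strengthened form of (10) give $\mathbb EV^2=o(\varepsilon)$.

Otherwise $p=1$ and $\varepsilon=n^{-2/3}$. Condition on $P_N$ and $\mathcal I_1$, and use Hoeffding's decomposition of $V$. W.o.p., its constant term is $\tilde O(\varepsilon)$. Its linear term has variance $\tilde O(1/n)$, because $\nabla\Phi(z)=\tilde O(1)$. Its degenerate term has kernel
$$\varepsilon^{-1}\,\mathsf b\big(\psi(O)-z,\ \psi(O')-z\big),$$
where $\mathsf b$ is the symmetric bilinear form of the quadratic part of $\Psi$.

Under $P_N$, each $\psi_k-z_k$ is within $O(\sqrt h)$ of $\zeta$ in $L^2$. Thus $\mathsf b(\psi(O)-z,\psi(O')-z)$ is within $o(1)$ of $\zeta(O)^\top A\zeta(O')$ in $L^2$. Also, $P_N\zeta\zeta^\top=\Gamma+o(1)$ w.o.p. The variance formula for a degenerate U-statistic now gives
$$\mathbb EV^2=\frac{2\operatorname{tr}(A\Gamma A\Gamma)+o(1)}{\varepsilon^2n^2}=\big(2\operatorname{tr}(A\Gamma A\Gamma)+o(1)\big)\varepsilon.$$

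*Step 3: from $V$ to length.* Let $\tilde F$ be the tie-broken distribution function under $P_N$. Condition on $P_N$, the first two folds and $R$. Without an alarm or safeguard, $\tilde F(T)$ has the $\mathrm{Beta}(R,m+1-R)$ law, with mean $\tau_R$ and variance $O(1/m)$.

The rounding is unbiased, and the geometric grid gives
$$|\tau_R-\tau-V|=O(|V|/\lambda+1/m).$$
By (13), w.o.p.,
$$F(T)-\tilde F(T)=(P-P_N)1\{\bar S\le q\}+o(\varepsilon).$$
The first term on the right has mean zero and variance $O(1/N)$. Combining these facts,
$$\mathbb EU=\mathbb EV+o(\varepsilon),\qquad\|U-V\|_2=o(\sqrt\varepsilon).$$
Finally, $|U|\le2h$ w.o.p. Taylor's theorem gives $\mathcal E(T)=\ell'\,\mathbb EV+\frac12\ell''\,\mathbb EV^2+o(\varepsilon)$. ∎

*Proof of Theorem 3.* Translate $D$ so that $s_3=0$. By (9), $Q(x)\ge\max(0,-x_1,-x_2)$ for all $x$ exactly when $Q(\Gamma^{1/2}y)\ge H(y)$ for all $y$. Also, $\operatorname{tr}(A\Gamma A\Gamma)=\|\Gamma^{1/2}A\Gamma^{1/2}\|_F^2$.

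The upper bounds follow from Theorem 2 and Proposition 3, by taking the infimum over $Q$ and using Lemma 1(a). The lower bounds are Proposition 1, since the condition in its part (b) is equivalent to $\gamma>\gamma_{p+1}$. The last assertion is Lemma 1(b). ∎

### A.5 The original hypotheses

*Proof of Theorem 4.* We start with the upper bounds. The union covers under (C1) through $T_1$, and under (C3) through $T_3$. Under (C2), integrate out $M_{n+1}$ in (1) with $j=2$, and use that $\pi w$ is constant.

For i.i.d. laws with $\mu_1>0$, each condition implies $F\ge F_j$ for some $j$. So polynomial calibration with $N=\infty$ covers. If $\mu_1=0$, it outputs $\infty$. Theorems 1 and 3 now give the upper bounds.

For the lower bounds, we construct the variables of Appendix A.2. Attach to each record a hidden sign $B\in\{-1,1\}$, drawn with fresh randomness, such that
$$\mathbb E[B\mid X,Y,Z,M]=\operatorname{sgn}(1-\pi(Z)/\mu_1)\,(1\{S\le q\}-\phi).$$
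Then $B$ is a fair sign independent of $(X,Z,M)$.

Set $S^{(2)}=S$. Set $S^{(1)}=S$ if $M=0$. If $M=1$, draw $S^{(1)}$ afresh from the law of $S$ given $B$ and $M=0$. Then $(B,S^{(1)})$ has the law of $(B,S)$ given $M=0$. In particular, both $S^{(j)}$ have distribution function $F$.

With $\xi_j(t,W)=1\{S^{(j)}\le t\}-\tau$, we obtain
$$s_2-s_1=\mathbb E\big[(1-\pi(Z)/\mu_1)\,B\,1\{S\le q\}\big]=\sigma.$$
It remains to verify (4), for $N=n+1$ and $N=\infty$ respectively. Normalize $\Lambda$ to have mean one.

For $j=2$, tilting by $\Lambda$ preserves exchangeability and the corruption mechanism. The tilted law satisfies (C2), and it is i.i.d. for the product tilts. Coverage under it is exactly (4).

For $j=1$, draw four pools of $J$ independent triples. Pool $(b,u)$ is drawn from the law of $(X,Y,Z)$ given $(B,M)=(b,u)$. Almost surely, all $4J$ values of $Z$ are distinct. Given the pools, generate data as follows.

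1. Draw $(B_i)_{i\le n+1}$ from the tilted law. Independently, draw i.i.d. indicators $M_i$ with $\mathbb P(M_i=0)=\mu_1$.
2. Draw each triple independently and uniformly from pool $(B_i,M_i)$.
3. If $M_i=1$, replace the unobserved label by one whose score equals that of a fresh uniform draw from pool $(B_i,0)$. The range assumption makes this possible.

Given the pools, the records are exchangeable, and they are i.i.d. for the product tilts. The indicator $M$ is a function of $Z$, so $(X,Y)\perp M\mid Z$. The sequence of true scores is exchangeable and independent of the indicators. Thus (C1) holds, and the rule covers.

Now average over the pools. No pool element is drawn twice, except with probability $O(n^2/J)$. So, as $J\to\infty$ with $n$ fixed, the law of the observations and the test score converges in total variation to the tilted law of $(O_1,\dots,O_n,S^{(1)}_{n+1})$. This proves (4) for $j=1$.

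For two points at distance $\sigma$, we have $\omega_\infty=\sigma/\sqrt{2\pi}$ and $\rho=\sigma^4/16$. Parts (a) and (c) of Proposition 1 give, respectively,
$$\liminf\sqrt n\,\mathcal E(T)\ge\frac{\ell'\sigma}{\sqrt{2\pi}},\qquad\liminf n^{2/3}\mathcal E(T)\ge\frac34\Big(\frac{\ell'^2\ell''\sigma^4}{16}\Big)^{1/3}.\qquad∎$$
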